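\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A blessing of dimensionality for non-modular\\ latent factor models with random edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular latent factor models, in which every observed variable has one latent parent, appear to get easier to learn as variables are added. We prove that such a blessing of dimensionality does not require modularity. Consider $m$ independent Gaussian factors and $p$ observed variables, each with at most $d$ parents and noise variance at most $d$. Edge weights are drawn independently from a known symmetric law, bounded and bounded away from zero. The graph is arbitrary, except that each factor has an inverse-polynomial share of the variables as children and, for $\pm1$ weights, one four-factor pattern is excluded. For any $\alpha\in(0,1]$ and finitely supported weights, we recover the parents of all but a vanishing fraction of the variables from $O(d^{1+\alpha}\log m)$ samples once $p\ge m^{O(1/\alpha)}$. The time is linear in $p$ plus $m^{O(1/\alpha)}$. Other weight laws cost an extra factor $d^{O(\log d)}$ in both $m^{O(1/\alpha)}$ bounds. For $d\le\sqrt m$, order $d\log m$ samples are needed even if the factors are observed. As a consequence, overcomplete dictionaries with a polynomially small restricted isometry constant can be learned in polynomial time from such worst-case supports and finitely many random coefficient values, up to nearly linear sparsity.
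\end{abstract}

\section{Introduction}
\label{sec:intro}
Datasets in genomics and neuroimaging often contain many thousands of variables and only a few hundred samples. Ver Steeg, Harutyunyan, Moyer and Galstyan~\cite{corex} argued that this imbalance can help with structure learning. They studied modular latent factor models, where each observed variable is a noisy copy of one of $m$ factors. Their lower bound on the number of samples decreases with the number of variables $p$, to a limit of order $\log m$, and their experiments show clustering accuracy improving with $p$. They called this a blessing of dimensionality. They cautioned against expecting it for unconstrained latent factor models, although it persisted in their experiments when variables were given a few extra parents.

How far does the effect reach? Suppose that each variable has up to $d$ parents, chosen in an arbitrary way. If the factors were observed, sparse regression would find the parents from order $d\log m$ samples. With hidden factors, the usual tools are unavailable at that sample size. There may be far fewer samples than factors, so principal components cannot span the latent space. There may be no variable with a single parent to anchor a factor. Two variables that share one parent have correlation of order $1/d$, which takes order $d^2$ samples to detect. Finally, parents can occur together in any pattern, whereas tensor methods rely on their occurring almost independently.

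In this work we show that many variables overcome all four difficulties, provided the edge weights are random, symmetric and bounded away from zero. For every graph that meets a mild frequency condition, $O(d^{1+\alpha}\log m)$ samples suffice to recover almost all parent sets. The required number of variables and the preprocessing time are polynomial in $m$ when the weights take finitely many values, and for any of our weight laws when $d\le e^{\sqrt{\log m}}$. The remaining work is one matrix product, which costs as much as a single gradient step of the method in~\cite{corex}. With $m^{O(\log d)}$ variables and preprocessing time, $O(d\log m)$ samples suffice. This is the optimal order for $d\le\sqrt m$.

The method treats the variables as data points and the unknown sample paths of the factors as a dictionary. Its main ingredient is a semidefinite program whose feasible set approximates the convex hull of the signed dictionary elements within a constant factor, up to a small additive error, whatever the graph. Projecting random vectors onto this set then finds the factors. The same argument addresses a question of Awasthi and Vijayaraghavan~\cite{av}, who asked whether dictionaries can be learned efficiently when supports are arbitrary. Cor.~\ref{cor:dict} gives a positive answer for finitely many coefficient values, under a restricted isometry assumption and our frequency condition.

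\section{Learning non-modular models}
\label{sec:model}

\textbf{Notation \quad} We write $X_{1:p}$ for the observed variables, $Z_{1:m}$ for the factors, $n$ for the number of samples and $|\cdot|$ for the Euclidean norm. We fix a symmetric probability law $\nu$ on $\R$ with compact support $V$, scaled so that $\min_{\lambda\in V}|\lambda|=1$, and put $L=\max V$. Examples are the uniform laws on $\{\pm1\}$ and on $[-2,-1]\cup[1,2]$. We also fix $a\ge1$ and put $\gamma=m^{-a}$. Unless stated otherwise, the positive constants $c,C$ depend only on $\nu$ and $a$, and may change between occurrences. The notation $O_\nu(\cdot)$ hides constants that depend only on $\nu$. Algorithms are given $\nu,a,m,d$, and running times count arithmetic operations.

\begin{definition}
\label{def:model}
Let $2\le d\le m$. A latent factor model of degree $d$ with random weights has the form
\begin{equation*}
X_i=\sum_{j\in S_i}\lambda_{ij}Z_j+\sqrt{\psi_i}\,\xi_i,\qquad i=1,\dots,p.
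\end{equation*}
The parent sets $S_i\subseteq\{1,\dots,m\}$ and the noise variances $\psi_i$ are fixed and unknown, with $|S_i|\le d$ and $\psi_i\le d$. The weights $\lambda_{ij}$, $j\in S_i$, are drawn once, independently from $\nu$, and we set $\lambda_{ij}=0$ for $j\notin S_i$. In each sample the $Z_j$ and $\xi_i$ are fresh independent standard Gaussians.
\end{definition}

The noise may thus be as strong as $d$ parents together. Taking $d=m$ removes the restriction on the number of parents.

\begin{definition}
\label{def:adm}
The graph $(S_1,\dots,S_p)$ is admissible if every factor has at least $\gamma p$ children. When $V=\{\pm1\}$ we also require that, for every set $H$ of four factors, at least $\gamma p$ variables have $|S_i\cap H|\notin\{0,2\}$.
\end{definition}

Admissible graphs need not have any variable with a single parent, and the sets of children of different factors may be nested or even equal. The second requirement excludes a real failure of identifiability (see Sec.~\ref{sec:limits}).

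\begin{theorem}
\label{thm:main}
Let $2\le K\le m$, let $n=\lceil CKd\log m\rceil$, and let
\begin{equation*}
N=m^{C(1+\log d/\log K)}\times\begin{cases}1&\text{if $V$ is finite,}\\ (Kd)^{C\log d}&\text{otherwise.}\end{cases}
\end{equation*}
There is a randomized algorithm with running time $O(mnp)+N^C$ such that the following holds for every model of Def.~\ref{def:model} with an admissible graph and $p\ge N$. Given $n$ samples, with probability at least $1-C/m$ it outputs the exact parent sets of all but a fraction $m^{-K}$ of the variables, up to one relabeling of the factors.
\end{theorem}

The probability is over the weights, the samples and the algorithm. We prove the theorem in Sec.~\ref{app:main}. The parameter $K$ trades samples against variables. The choice $K=\max(2,d^\alpha)$ gives $n=O(d^{1+\alpha}\log m)$ and $N=m^{O(1/\alpha)}$, times $d^{O(\log d)}$ if $V$ is infinite. The choice $K=2$ gives $n=O(d\log m)$ and $N=m^{O(\log d)}$ for every $\nu$. In neither case does $n$ depend on $p$. As with the clustering scores reported in~\cite{corex}, success is measured by the share of variables treated correctly. With noise and fixed $n$, some errors are unavoidable as $p\to\infty$.

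\begin{proposition}
\label{prop:lower}
Let $m\ge C$, $d\le\sqrt m$, $p\ge m^2$ and $\psi_i=d$. An estimator that recovers half of the parent sets with probability $3/4$ on every admissible graph needs $n\ge cd\log m$ samples, even if it observes the factors.
\end{proposition}

This is a standard application of Fano's inequality, given in Sec.~\ref{app:lower}. In this range, once there are enough variables, hiding the factors changes the sample complexity by at most a constant factor.

\section{Recovering factors from their convex hull}
\label{sec:method}
This section describes the algorithm and the reasons it works. The full analysis is in Sec.~\ref{app:proofs}.

\textbf{Transposing the data \quad} Collect the $n$ values of $X_i$ into a vector and divide by $\sqrt n$ to get $y_i\in\R^n$. Define $z_j\in\R^n$ from $Z_j$ in the same way. Given the $z_j$, the vectors
\begin{equation}
\label{eq:dict}
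y_i=\sum_{j\in S_i}\lambda_{ij}z_j+\sigma_i\xi_i,\qquad \xi_i\sim\mathcal N(0,I_n),\qquad \sigma_i^2\le d/n,
\end{equation}
are independent. From now on the $z_j$ are fixed. We write $\Eh$ for the average over $y_1,\dots,y_p$. We write $\E$ for the expectation over a vector $y=\sum_{j\in S}\lambda_jz_j+\sigma\xi$ obtained from a uniformly random index $i$ with fresh weights and noise. Only two properties of the $z_j$ are used:
\begin{itemize}
\item[(R1)] The Gram matrix of any $d+1$ or fewer of the $z_j$ is within $K^{-1/2}$ of the identity in operator norm.
\item[(R2)] For each $j$, the error $\zeta_j=\ip{z_j}{y}-\lambda_j$ satisfies $\E\,m^{K\zeta_j^2}\le m^4$.
\end{itemize}

\begin{theorem}
\label{thm:dict}
Fix $\kappa\in(0,1/4]$. There are constants $c,C,C_1,K_0$, depending only on $\nu,a,\kappa$, for which the following holds. Let $K\ge K_0$ and $n\ge\max(d,K\log m)$. Let $t$ be the smallest even integer with
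\begin{equation}
\label{eq:t}
t\ge C_1\Big(\frac{\log m}{\log K}+\one\{V\text{ is infinite}\}\log d\Big).
\end{equation}
Suppose that (\ref{eq:dict}), (R1) and (R2) hold, that the graph is admissible, and that $p\ge(mnd^t)^C$. With probability at least $1-C/m$, Alg.~\ref{alg} returns $m$ vectors $\hat z_j$ which, after a permutation and sign changes, satisfy $\max_j|\ip{\hat z_j}{y_i}-\lambda_{ij}|\le\kappa$ for all but a fraction $m^{-cK}$ of the indices $i$. Its running time is at most $p\,\big(m\binom{n+Ct}{Ct}\big)^C$.
\end{theorem}

The algorithm uses small constants $\eta\ll\delta$, which are fixed in Sec.~\ref{app:proofs}.

\textbf{A gap forces sparsity \quad} For a direction $u\in\R^n$ put $W=\ip uy$. When $u=z_j$, the value $W$ is almost always near $V\cup\{0\}$, so it avoids the interval $(1/4,3/4)$. Conversely, take any $u$ of bounded norm for which $W$ avoids this interval. The mean of $y$ on the event $W>1/2$ is, apart from noise, a combination $\sum_kc_kz_k$. Flipping the sign of $\lambda_k$ preserves the law of $y$, so $c_k$ is nonzero only if that flip can move $W$ across the gap. This requires $|\ip u{z_k}|\ge1/(4L)$. By (R1), only boundedly many parents of any one variable can have this property, and so $\sum_k|c_k|$ is bounded by a constant. The argument treats one parent set at a time, which is why the graph does not matter.

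We cannot search over such directions $u$ directly. The next lemma replaces the threshold by a polynomial $f$, and the gap by a polynomial penalty $b$, so that the argument becomes a sum-of-squares identity.

\begin{lemma}
\label{lem:poly}
For every even $t\ge2$ there are univariate polynomials $f=\theta^2$ and $b\ge(\theta')^2$, with coefficients of total size $O_\nu(1)^t$ and degree at most an even number $T$, where $t\le T=O_\nu(t)$, such that:

(i) With $f_l=f(w_l)$ and $b_l=b(w_l)$, the two polynomials
\begin{equation*}
4(w_1-w_2)^2(f_1+b_1+f_2+b_2)+5(b_1+b_2)\pm(f_1-f_2)
\end{equation*}
are sums of squares in $w_1,w_2$.

(ii) Put $\omega=0$ if $V$ is finite and $\omega=1/2$ otherwise. For $\lambda\in V\cup\{0\}$ and $\zeta\in\R$,
\begin{equation*}
|f(\lambda+\zeta)-\one\{\lambda>0\}|+b(\lambda+\zeta)\le O_\nu(\omega^t)\one\{\lambda\neq0\}+O_\nu(1)^t\big(|\zeta|^t+|\zeta|^T\big).
\end{equation*}
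\end{lemma}

\textbf{The convex set \quad} Given a center $x_0\in\R^n$ and a radius $\rho>0$, consider linear functionals $\cL$ on polynomials in $u$ of degree at most $T+2$. We require that
\begin{gather}
\cL[h^2]\ge0,\qquad \cL[(4-|u|^2)h^2]\ge0,\qquad \cL[(\rho^2-|u-x_0|^2)h^2]\ge0,\qquad \cL[1]\le3/\gamma,\label{eq:psd}\\
\cL[\Eh f(W)]\le2,\qquad \cL[\Eh\, b(W)]\le\eta/d,\label{eq:lin}
\end{gather}
where $h$ ranges over all polynomials for which the expression is defined. Let $\cK(x_0,\rho)\subset\R^n$ be the set of vectors $\cL[\Eh f(W)y]$ obtained from such $\cL$. It is a linear image of the feasible set of a semidefinite program with $\binom{n+T+2}{T+2}$ variables.

\begin{proposition}
\label{prop:hull}
Under the assumptions of Thm.~\ref{thm:dict}, with probability at least $1-1/m$ the following hold for all $x_0$ and $\rho$.

(a) For each $j$ there is a vector $x_j^*$, not depending on $x_0$ or $\rho$, with $|x_j^*-z_j|\le\eta$. It lies in $\cK(x_0,\rho)$ whenever $|z_j-x_0|\le\rho$.

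(b) Every $x\in\cK(x_0,\rho)$ can be written as $x=\sum_kc_kz_k+e$ with $\sum_k|c_k|=O_\nu(1)$ and $|e|=O_\nu(\sqrt{\eta/n})$. Moreover, for every $j$ and $s\in\{\pm1\}$,
\begin{equation}
\label{eq:local}
\sum_{k\ne j}|c_k|=O_\nu\big(\rho^2+|x_0-sz_j|^2+\eta\big).
\end{equation}
\end{proposition}

\textbf{Finding the vertices \quad} By part (b), the set $\cK(0,2)$ has Gaussian width $O_\nu(\sqrt{\log m})$. Projection onto it would therefore recover $x_j^*$ approximately from $x_j^*+g/\tau$, where $g$ is standard Gaussian and $\tau$ is a large multiple of $\sqrt{\log m}$. At this noise level, pure noise $g/\tau$ looks like such an observation with inverse-polynomial probability. Hence polynomially many random projections come close to every factor. A second program, localized around each candidate, sharpens it through (\ref{eq:local}). A final test on the values $\ip x{y_i}$ discards the candidates that are not factors.

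\begin{algorithm}[t]
\caption{Factor recovery. Here $\tau=\sqrt{\log m}/\eta$ and $\rho_0=\eta^{1/3}$.}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Vectors $y_1,\dots,y_p\in\R^n$.
\STATE {\bfseries Result:} Vectors $\hat z_j$ and parent sets $\hat S_i=\{j:|\ip{\hat z_j}{y_i}|>1/2\}$.
\FOR{$\lceil m^{1+2/\eta^2}\rceil$ rounds}
\STATE Draw $g\sim\mathcal N(0,I_n)$.
\STATE Find $x_0\in\cK(0,2)$ minimizing $|x_0-g/\tau|^2$ up to additive error $\eta$.
\STATE Search for $x\in\cK(x_0,\rho_0)$ with $|x-x_0|\le\rho_0$. If none is found, end the round.
\STATE Accept $x$ if $\big||x|-1\big|\le\delta$ and at most $\delta\gamma p/2$ indices have $\operatorname{dist}(\ip x{y_i},V\cup\{0\})>\delta$.
\ENDFOR
\STATE Return a maximal set of accepted vectors with pairwise inner products in $(-1/2,1/2)$.
\end{algorithmic}
\end{algorithm}

\section{Consequences and limits}

\subsection{Dictionary learning with worst-case supports}
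Without noise, (\ref{eq:dict}) is the usual model of dictionary learning. The dictionary has columns $z_j$, and the $S_i$ are the supports of the coefficient vectors.

\begin{corollary}
\label{cor:dict}
Let $V$ be finite, let $\alpha\in(0,1)$, and let $n$ be sufficiently large in terms of $\nu,a,\alpha$. Let $z_1,\dots,z_m\in\R^n$ be unit vectors, where $n\le m\le\exp(n^{1-\alpha})$. Suppose that the Gram matrix of any $d+1$ or fewer of them is within $n^{-\alpha}/\sqrt{\log m}$ of the identity in operator norm. Take $p=\lceil m^{C/\alpha}\rceil$ noiseless vectors (\ref{eq:dict}) with any admissible supports. Then the dictionary and all coefficients can be recovered exactly, up to permutation and signs, in time $m^{O(1/\alpha)}$ and with probability at least $1-C/m$.
\end{corollary}

See Sec.~\ref{app:cor} for the proof. Random unit vectors satisfy the hypothesis with high probability for $d\le c\,n^{1-2\alpha}/\log^2m$. The sparsity can thus be nearly linear while the dictionary is highly overcomplete.

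\subsection{The role of the assumptions}
\label{sec:limits}
\textbf{Random weights \quad} Some assumption on the weights is needed. Suppose that they all equal $1$. Three groups of variables with parents $\{1,2\},\{2,3\},\{1,3\}$ have the same law as three groups with parents $\{4,5\},\{4,6\},\{4,7\}$. In a model containing both patterns, no amount of data tells which is which.

\textbf{Four factors \quad} Let $V=\{\pm1\}$ and $m=4$, and give each variable two uniformly random parents. The weight vectors are then uniform on the $24$ vectors with two entries $\pm1$ and two zeros. A $4\times4$ Hadamard matrix divided by $2$ is orthogonal and permutes these vectors. It sends $(1,1,0,0)$ and $(1,-1,0,0)$ to vectors with disjoint supports. Rotating the factors by this matrix therefore changes the graph but not the law of the data. An obstruction of this kind appears in~\cite{av}. Thm.~\ref{thm:main} shows that excluding the pattern in Def.~\ref{def:adm} is enough, and that no other weight law needs such an exclusion.

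\section{Related work}
The modular model and the question of its sample complexity as $p$ grows come from~\cite{corex}. After transposition, a modular model with equal weights is a Gaussian mixture, whose statistical and computational limits are studied in~\cite{egv,cv}. Other benefits of high dimension for mixtures and factor models appear in~\cite{merrier,li}. Guarantees for overlapping factor structures typically assume variables with a single parent~\cite{silva,bing} or expansion of the graph~\cite{ahjk}. Rohe and Zeng~\cite{rz} use randomness in the loadings to identify a rotation, as we do, but they start from principal components and so need at least $m$ samples.

The best known polynomial-time algorithms for dictionary learning assume that the supports are random or nearly so. This includes results for square dictionaries~\cite{sww,sqw}, for incoherent overcomplete dictionaries with sparsity below $\sqrt n$~\cite{agm,aan}, and for random dictionaries with nearly linear sparsity~\cite{nw}. If the coefficients are fully independent, overcomplete independent component analysis applies~\cite{gvx}. Barak, Kelner and Steurer~\cite{bks} brought sums of squares to the problem, and Ma, Shi and Steurer~\cite{mss} improved the rounding with Gaussian vectors that happen to correlate with a component. We use both of these ideas. Their dictionary learning results need mixed moments of the coefficients to be small compared with pure moments, which fails when factors often occur together. Bhaskara and Tai~\cite{bt} allow worst-case coefficients but return a larger, approximate dictionary.

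The closest work is that of Awasthi and Vijayaraghavan~\cite{av}. They give a polynomial-time algorithm when some samples with uniformly random supports are mixed in with the arbitrary ones. They also prove identifiability, without an efficient algorithm, up to nearly linear sparsity under a condition on the supports. Testing a candidate by the gap in its inner products is their idea. Our contribution is Prop.~\ref{prop:hull}, which produces candidates efficiently without any random supports. To our knowledge no polynomial-time algorithm was known in this setting.

The sign-flipping argument is a form of the bound on first-order Fourier coefficients by total influence~\cite{odonnell}. The polynomial $\theta$ is the usual majority amplifier. The projection step combines the basic inequality for least squares with the Gaussian shift bound familiar from Sudakov-type covering arguments.

\section{Conclusion}
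With independent factors and random symmetric weights, the blessing of dimensionality holds on every admissible graph. Polynomially many variables bring the number of samples within a factor $d^\alpha$ of the rate $d\log m$ for observed factors, and the graph can then be found in polynomial time. For weight laws of infinite support we proved this only up to an extra factor $d^{O(\log d)}$. The exponents in our bounds are large, so the algorithm is not a practical replacement for gradient methods. It also needs a known weight law on a common scale. Positive weights and strongly correlated factors, both used in the experiments of~\cite{corex}, are not covered. We do not know whether $O(d\log m)$ samples and polynomial time can be had together when $d$ grows.

\appendix
\clearpage
\begin{center}
\textbf{\large Supplementary material}
\end{center}

\section{Proofs}
\label{app:proofs}
The constants are chosen in the following order. First $\varepsilon>0$ is small in terms of $\nu$ and $\kappa$. Then $\delta\le\varepsilon$ is given by Lemma~\ref{lem:rigid}, and $\eta$ is small in terms of $\nu$ and $\delta$. Next $C_1$ is large, and finally $K_0\ge\eta^{-2}$ is large. The constants in $O_\nu(\cdot)$ do not depend on these choices, while $c$ and $C$ may. We use throughout that $T\le C\log m\le Cn$. By (R1), $|\ip{z_j}{z_k}-\one\{j=k\}|\le\eta$, and for $|S|\le d$,
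\begin{equation}
\label{eq:rip}
\sum_{k\in S}\ip u{z_k}^2\le2|u|^2\quad\text{for all }u,\qquad \sum_{k\in S\setminus\{j\}}\ip{z_j}{z_k}^2\le\eta^2.
\end{equation}
For polynomials, $F\preceq G$ means that $G-F$ is a sum of squares. Recall that nonnegative univariate polynomials and nonnegative quadratics are sums of squares, and that sums of squares are closed under products.

\subsection{Proof of lemma \ref{lem:poly}}
\begin{proof}
\emph{Construction.} We first choose a polynomial $P$ that depends only on $\nu$. Write $r=P(1-P)$ and $R=32r(1-2r)$. We require that
\begin{equation}
\label{eq:P}
P\le\tfrac34\text{ on }(-\infty,\tfrac34],\qquad P\ge\tfrac14\text{ on }[\tfrac14,\infty),\qquad R(0)=0,\qquad |R|\le\omega/2\text{ on }V.
\end{equation}
Take a continuous nondecreasing function equal to $0$ on $(-\infty,0]$, to $1/2$ on $[1/4,3/4]$ and to $1$ on $[1,\infty)$. Approximate it closely by a polynomial on $[-L-2,L+2]$. Add $(w/(L+1))^k$ for a large odd $k$. This term is small on $[-L,L]$, has the sign of $w$, and dominates outside $[-L-2,L+2]$. Finally, restore the exact value at $0$, and at every point of $V$ if $V$ is finite, by Lagrange interpolation. The correction has fixed degree and arbitrarily small coefficients, so (\ref{eq:P}) holds.

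Define
\begin{equation*}
\theta=\sum_{i=t}^{2t-1}\binom{2t-1}{i}P^i(1-P)^{2t-1-i},\qquad \beta=(2+w^2)(R^t+R^{2t}),\qquad b=\beta+\beta^2+(\theta')^2,
\end{equation*}
and put $f=\theta^2$, $\bar f=(1-\theta)^2$, $\Delta=1-f-\bar f=2\theta(1-\theta)$ and $T=2\deg\beta$. The bounds on degrees and coefficients are immediate.

Let $M=\max(|P|,|1-P|)$, so that $1/4\le M^2\le1-2r$. The polynomial $1-\theta$ is the sum defining $\theta$ with $P$ and $1-P$ exchanged. Bounding each term gives
\begin{equation*}
|\theta|\le(4|P|M)^t,\qquad|1-\theta|\le(4|1-P|M)^t,\qquad\text{hence}\qquad|\Delta|\le2R^t.
\end{equation*}
For $w\le3/4$ we have $|1-P|\ge1/4$, so $|P|\le4|r|$ and $f\le R^{2t}$. In the same way $\bar f\le R^{2t}$ for $w\ge1/4$. Therefore, on all of $\R$,
\begin{equation}
\label{eq:uni}
|\Delta|\le\beta,\qquad f\le1+\beta,\qquad\bar f\le1+\beta,\qquad(\tfrac34-w)f\le\beta,\qquad(w-\tfrac14)\bar f\le\beta.
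\end{equation}

\emph{Part (i).} Subscripts denote evaluation at $w_1$ or $w_2$. Let $h=w_1-w_2$ and
\begin{equation*}
\Gamma=(1+\beta_1)\beta_2+(1+\beta_2)\beta_1\preceq b_1+b_2.
\end{equation*}
By (\ref{eq:uni}),
\begin{equation*}
f_1-f_2=f_1\bar f_2-f_2\bar f_1+f_1\Delta_2-f_2\Delta_1\preceq f_1\bar f_2+\Gamma.
\end{equation*}
Multiply the identity $1+(1-2h)^2=4h^2+4(\frac34-w_1)+4(w_2-\frac14)$ by the square $f_1\bar f_2$. Using (\ref{eq:uni}) again,
\begin{equation*}
f_1\bar f_2\preceq4h^2f_1\bar f_2+4\beta_1\bar f_2+4f_1\beta_2\preceq4h^2(f_1+\Gamma)+4\Gamma.
\end{equation*}
Thus $f_1-f_2\preceq4h^2(f_1+b_1+b_2)+5(b_1+b_2)$. This gives one sign in (i), and exchanging $w_1$ and $w_2$ gives the other.

\emph{Part (ii).} Let $w=\lambda+\zeta$. Suppose first that $|\zeta|$ is below a sufficiently small constant, which depends on $\nu$ and is at most $1/4$. Then (\ref{eq:P}) gives
\begin{equation*}
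|R(w)|\le\max\big(\omega\one\{\lambda\ne0\},O_\nu(|\zeta|)\big)\le1.
\end{equation*}
We have $\theta'=t\binom{2t-1}{t}r^{t-1}P'$ and $|r|\le|R|/16$, so $b(w)=O_\nu(R(w)^t)$. If $\lambda\le0$, then $f(w)\le R(w)^{2t}$. If $\lambda>0$, then $|1-f(w)|\le\bar f(w)+|\Delta(w)|\le3R(w)^t$. This proves (ii) for small $\zeta$. For all other $\zeta$, the bounds on degrees and coefficients show that the left side of (ii) is at most $O_\nu(1)^t|\zeta|^T$.
\end{proof}

\subsection{Proof of proposition \ref{prop:hull}}
\begin{proof}
\emph{Sampling error.} Let $\cL$ satisfy (\ref{eq:psd}). By induction, $\cL[|u|^{2k}]\le4^k\cL[1]$ for $2k\le T+2$. Split a monomial of degree $l\le T+2$ into two monomials whose degrees differ by at most one, apply Cauchy--Schwarz, and sum over all index tuples. This gives
\begin{equation}
\label{eq:moments}
\|\cL[u^{\otimes l}]\|_F\le2^l\cL[1]\le3\cdot2^l/\gamma.
\end{equation}
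Since $|y|\le2L\sqrt d+\sqrt{d/n}\,|\xi|$ and $T\le Cn$, we have $\E|y|^{2l}\le(Cd)^l$ for $l\le T+1$. By independence of the $y_i$, the expected value of $\|\Eh y^{\otimes l}-\E y^{\otimes l}\|_F^2$ is at most $(Cd)^l/p$. Apply Markov's inequality to the sum over $l$, and use (\ref{eq:moments}), the coefficient bounds and $p\ge(mnd^t)^C$. With probability at least $1-1/m$, replacing $\Eh$ by $\E$ changes each of
\begin{equation*}
\cL[\Eh f(W)],\qquad\cL[\Eh\,b(W)],\qquad\cL[\Eh f(W)y]
\end{equation*}
by at most $\eta/(4n)$, simultaneously for all such $\cL$. We work on this event.

\emph{Part (a).} Let $q=\Pr(j\in S)\ge\gamma$ and $\mu=\E\max(\lambda_j,0)\ge q/2$. By symmetry of the weights and noise, $\E[\one\{\lambda_j>0\}y]=\mu z_j$. Take $\cL[F]=F(z_j)/\mu$. It satisfies (\ref{eq:psd}) whenever $|z_j-x_0|\le\rho$. Let $x_j^*=\cL[\Eh f(W)y]$.

By (R2), the variable $K\zeta_j^2\log m$ is stochastically dominated by $4\log m$ plus a standard exponential. Hence $(\E\zeta_j^{2T})^{1/T}\le(4\log m+T)/(K\log m)\le C/K$. At $u=z_j$ we have $W=\lambda_j+\zeta_j$. Lemma~\ref{lem:poly}(ii) and Cauchy--Schwarz give, for large $K_0$,
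\begin{equation*}
\E\Big[\big(|f(W)-\one\{\lambda_j>0\}|+b(W)\big)(1+|y|)\Big]\le O_\nu(\sqrt d)\,\big(\omega^tq+K^{-t/4}\big)\le\frac{\eta q}{8d}.
\end{equation*}
The last step uses (\ref{eq:t}), $q\ge m^{-a}$ and $2\le d\le m$, with $C_1$ large. Dividing by $\mu$ and adding the sampling error, we obtain $\cL[\Eh f(W)]\le1+\eta$, $\cL[\Eh\,b(W)]\le\eta/(2d)$ and $|x_j^*-z_j|\le\eta$.

\emph{Part (b).} Let $\cL$ satisfy (\ref{eq:psd}) and (\ref{eq:lin}), and write $F=f+b$. Then
\begin{equation}
\label{eq:pop}
\cL[\E F(W)]\le3,\qquad\cL[\E\,b(W)]\le2\eta/d.
\end{equation}
Put $c_k=\cL[\E f(W)\lambda_k]$. Up to the sampling error, $e=x-\sum_kc_kz_k$ equals $\cL[\E f(W)\sigma\xi]$. Gaussian integration by parts, applied for each fixed $u$, turns this into $2\cL[\E\,\sigma^2\theta(W)\theta'(W)u]$. By Cauchy--Schwarz its norm is at most
\begin{equation*}
\frac{2d}{n}\Big(\cL[\E f(W)|u|^2]\;\cL[\E\,\theta'(W)^2]\Big)^{1/2}\le\frac{2d}{n}\Big(12\cdot\frac{2\eta}{d}\Big)^{1/2}\le10\sqrt{\eta/n}.
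\end{equation*}
This proves the bound on $|e|$.

Let $v_k=\ip u{z_k}$ and $W_k=W-2\lambda_kv_k$. Flipping the sign of $\lambda_k$ preserves the joint law of the parent set, weights and noise, and exchanges $W$ with $W_k$. Therefore
\begin{equation*}
c_k=\tfrac12\,\E\big[\lambda_k\,\cL[f(W)-f(W_k)]\big].
\end{equation*}
For each outcome, substitute the linear forms $W$ and $W_k$ into Lemma~\ref{lem:poly}(i). The result is a sum of squares in $u$ of degree at most $T+2$, so $\cL$ is nonnegative on it. Using the same symmetry to merge the terms in $W$ and $W_k$,
\begin{equation}
\label{eq:influence}
|c_k|\le\E\Big[\one\{k\in S\}\,\cL\big[16L^3v_k^2F(W)+5L\,b(W)\big]\Big].
\end{equation}
Now sum over $k$. Since $|S|\le d$, the terms with $b$ contribute at most $10L\eta$ by (\ref{eq:pop}). The polynomial $F(W)$ is a sum of squares, and $\sum_{k\in S}v_k^2\preceq2|u|^2$ by (\ref{eq:rip}). By (\ref{eq:psd}) and (\ref{eq:pop}), the terms with $F$ contribute at most $16L^3\cdot8\cdot3$. So $\sum_k|c_k|=O_\nu(1)$.

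For (\ref{eq:local}), write $u=(u-x_0)+(x_0-sz_j)+sz_j$. By (\ref{eq:rip}),
\begin{equation*}
\sum_{k\in S\setminus\{j\}}v_k^2\preceq6|u-x_0|^2+6|x_0-sz_j|^2+3\eta^2.
\end{equation*}
Sum (\ref{eq:influence}) over $k\ne j$ and use the third constraint in (\ref{eq:psd}).
\end{proof}

\subsection{Proof of theorem \ref{thm:dict}}
The analysis of the final test rests on the following lemma. It is the only place where the magnitudes of the weights, and not just their signs, need to be random.

\begin{lemma}
\label{lem:rigid}
For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$, depending only on $\nu$ and $\varepsilon$, with the following property. Let $v$ be a finitely supported real sequence with $|v|\le2$, and let $0\le\sigma\le2$. Let $W=\sum_kv_k\lambda_k+\sigma G$, where the $\lambda_k\sim\nu$ and $G\sim\mathcal N(0,1)$ are independent. Suppose that $\Pr(\operatorname{dist}(W,V\cup\{0\})>\delta)\le\delta$. Then, up to order and signs, $v$ is within $\varepsilon$ in every coordinate of one of
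\begin{equation*}
(0,0,0,\dots),\qquad(1,0,0,\dots),\qquad(\tfrac12,\tfrac12,0,\dots),
\end{equation*}
where the third sequence is allowed only if $V=\{\pm1\}$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\delta\to0$. By symmetry we may assume $v_1\ge v_2\ge\dots\ge0$, so that $v_k\le2/\sqrt k$. Along a subsequence $v$ converges uniformly to some $v^*$, and $|v|$ and $\sigma$ converge. Expanding the characteristic function of $\nu$ to second order in the small coordinates shows that $W$ converges in law to $\sum_kv_k^*\lambda_k+\sigma^*G$ for some $\sigma^*\ge0$. This limit is supported in $V\cup\{0\}\subseteq[-L,L]$, so $\sigma^*=0$.

The first $l$ weights are all near $L$ with positive probability, and the rest of the series is symmetric. Hence $\sum_{k\le l}v_k^*\le1$ for every $l$. The series thus converges absolutely, and its support contains $\sum_kv_k^*\ell_k$ for every choice of $\ell_k\in V$.

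Taking all $\ell_k=1$ shows that $\sum_kv_k^*\in\{0,1\}$. If the sum is $1$, changing one $\ell_k$ to $-1$ gives $1-2v_k^*\in\{0,\pm1\}$. So $v^*$ is one of the three sequences. In the third case $(V+V)/2\subseteq V\cup\{0\}$. The positive part of $V$ is then closed under midpoints, so it equals $[1,L]$. Differences give $[0,(L-1)/2]\subseteq V\cup\{0\}$, which forces $L=1$. This contradicts the choice of the counterexamples.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dict}]
\emph{Three events.} First, assume the conclusions of Prop.~\ref{prop:hull}.

Second, call a vector $y$ of the form (\ref{eq:dict}) \emph{regular} if $\max_k|\zeta_k|\le\delta/2$ and $|\xi|\le2\sqrt n$. By (R2), $y$ fails to be regular with probability at most $m^{5-K\delta^2/4}+e^{-n/2}$. Since $n\ge K\log m$, Markov's inequality shows that with probability at least $1-1/m$ the fraction of irregular $y_i$ is at most $m^{-cK}\le\delta\gamma/2$.

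Third, the closed $\delta$-neighborhood of $V\cup\{0\}$ is a union of at most $C$ intervals. For each $x$, the indicator of $\operatorname{dist}(\ip xy,V\cup\{0\})>\delta$ is therefore a signed sum of at most $C$ indicators of halfspaces. By the Vapnik--Chervonenkis inequality~\cite{vershynin}, the expected supremum over halfspaces of the difference between $\Eh$ and $\E$ is at most $C\sqrt{n/p}$. Its proof by symmetrization needs only independence of the $y_i$. So with probability at least $1-1/m$, the empirical frequency and the probability of this event differ by at most $\delta\gamma/2$ for all $x$.

We condition on data for which all three events hold. Any $x=\sum_kc_kz_k+e$ as in Prop.~\ref{prop:hull}(b) satisfies
\begin{equation}
\label{eq:coord}
|\ip x{z_k}-c_k|=O_\nu(\sqrt\eta)\quad\text{for all }k.
\end{equation}
A regular $y$ has $|y|=O_\nu(\sqrt d)$ and $|\ip{z_k}y|\le L+1$ for all $k$. Since $d\le n$, for $s\in\{\pm1\}$ we get
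\begin{equation}
\label{eq:decode}
|\ip xy-s\lambda_j|\le\frac\delta2+(L+1)\Big(|c_j-s|+\sum_{k\ne j}|c_k|\Big)+O_\nu(\sqrt\eta).
\end{equation}

\emph{Every factor is found.} Let $D$ be the set of $g'\in\R^n$ with $\max_k|\ip{g'}{z_k}|\le4\sqrt{\log m}$ and $|g'|\le2\sqrt n$. It is symmetric and has standard Gaussian measure at least $1/2$. Shifting the Gaussian density and using symmetry and Jensen's inequality,
\begin{equation*}
\Pr(g\in\tau x_j^*+D)\ge\tfrac12e^{-\tau^2|x_j^*|^2/2}\ge\tfrac12m^{-2/\eta^2}.
\end{equation*}
Thus with probability at least $1-me^{-m/2}$, each $j$ has a round in which $g=\tau x_j^*+g'$ with $g'\in D$. In this round, compare the objective at $x_0$ with its value at $x_j^*\in\cK(0,2)$. By Prop.~\ref{prop:hull}(b),
\begin{equation*}
|x_0-x_j^*|^2\le\frac2\tau\ip{g'}{x_0-x_j^*}+\eta\le\frac{O_\nu(\sqrt{\log m})}{\tau}+\eta=O_\nu(\eta).
\end{equation*}
For small $\eta$ it follows that $|x_0-z_j|\le\rho_0/2$. So $x_j^*$ is feasible for the second program. The solution $x$ found has $|x-z_j|\le2\rho_0$. By (\ref{eq:coord}) and (\ref{eq:local}), $|c_j-1|+\sum_{k\ne j}|c_k|=O_\nu(\rho_0)$. By (\ref{eq:decode}), $\ip x{y_i}$ is then within $\delta$ of $\lambda_{ij}$ for every regular $y_i$. Also $\big||x|-1\big|\le\delta$. Hence $x$ is accepted.

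\emph{Every accepted vector is close to a factor.} Let $x$ be accepted and put $v_k=\ip x{z_k}$. By the third event, $\Pr(\operatorname{dist}(\ip xy,V\cup\{0\})>\delta)\le\delta\gamma$. Call an index $i$ good if this probability, conditional on the index being $i$, is at most $\delta$. Fewer than $\gamma p$ indices are not good. For a good index, Lemma~\ref{lem:rigid} applies to $(v_k)_{k\in S_i}$, by (\ref{eq:rip}) and $|x|\le1+\delta$.

By admissibility every factor has a good child. So each $v_k$ is within $\varepsilon$ of a number $\bar v_k\in\{0,\pm\frac12,\pm1\}$, and $\pm\frac12$ occurs only if $V=\{\pm1\}$. Let $H=\{k:\bar v_k\ne0\}$. By (\ref{eq:coord}), $|c_k|\ge1/4$ on $H$, so $|H|=O_\nu(1)$. The vector $x'=x-\sum_{k\in H}c_kz_k$ has $|\ip{x'}{z_k}|=O_\nu(\varepsilon)$ for $k\notin H$. Therefore
\begin{equation*}
|x'|^2=\sum_{k\notin H}c_k\ip{z_k}{x'}+\ip e{x'}=O_\nu(\varepsilon),\qquad\text{and so}\qquad\Big|x-\sum_{k\in H}\bar v_kz_k\Big|=O_\nu(\sqrt\varepsilon).
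\end{equation*}
Taking norms gives $\sum_{k\in H}\bar v_k^2=1+O_\nu(\sqrt\varepsilon)$. This sum is a multiple of $1/4$, so it equals $1$.

One possibility is that $V=\{\pm1\}$ and $H$ consists of four factors with $|\bar v_k|=1/2$. Admissibility then provides a good index with $|S_i\cap H|\notin\{0,2\}$, which contradicts Lemma~\ref{lem:rigid}. The only other possibility is $H=\{j\}$ with $\bar v_j=s\in\{\pm1\}$. Then $x$, and hence the center $x_0$ of its round, is within $O_\nu(\sqrt\varepsilon)$ of $sz_j$. By (\ref{eq:coord}) and (\ref{eq:local}), $|c_j-s|+\sum_{k\ne j}|c_k|=O_\nu(\varepsilon)$. For small $\varepsilon$, (\ref{eq:decode}) now gives
\begin{equation}
\label{eq:final}
|\ip xy-s\lambda_j|\le\kappa\quad\text{for every regular }y.
\end{equation}
Accepted vectors near the same $\pm z_j$ have inner product near $\pm1$, and all other pairs have inner product near $0$. The last step of the algorithm therefore keeps exactly one vector per factor. Together with (\ref{eq:final}) and the second event, this proves correctness.

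\emph{Running time.} Each program has $Q=\binom{n+T+2}{T+2}$ variables, which are bounded by (\ref{eq:moments}). Its coefficients are computed in time $p\cdot\mathrm{poly}(Q)$. In the first program, and in the second program in the rounds used above, the functional of Prop.~\ref{prop:hull}(a) satisfies the scalar constraints with slack, and $z_j$ lies well inside both balls. Adding a small multiple of the uniform measure on a small ball around $z_j$ shows that the feasible set contains a ball of radius $2^{-\mathrm{poly}(mQ)}$. The ellipsoid method~\cite{gls} thus returns a feasible point of the required accuracy in time $\mathrm{poly}(mQ)$. We abandon any search that exceeds this bound. There are $\mathrm{poly}(m)$ rounds, and each test costs $O(np)$.
\end{proof}

\subsection{Proof of theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
We may assume $m\ge C$. Choose $\lceil N\rceil$ of the variables uniformly at random. By Hoeffding's inequality and a union bound over at most $m+m^4$ conditions, their graph is admissible with exponent $a+1$, with probability at least $1-1/m$. We apply Thm.~\ref{thm:dict} to these variables with $\kappa=1/4$ and with $K'=C_0K$ in place of $K$, where $C_0$ is a large constant.

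Take the constant in $n$ large in terms of $C_0$. For a fixed set of at most $d+1$ factors, the Gram matrix is within $C\sqrt{(d+h)/n}$ of the identity with probability at least $1-2e^{-h}$, provided $d+h\le n$~\cite{vershynin}. A union bound shows that, with probability at least $1-1/m$, all these Gram matrices are within $1/(2L\sqrt{K'})$ of the identity. Call this event $\mathcal R$. It implies (R1).

For (R2), write $\zeta_j=\lambda_j(|z_j|^2-1)+\chi$ with $\chi=\ip{z_j}{y-\lambda_jz_j}$. On $\mathcal R$ we have $K'\zeta_j^2\le1/2+2K'\chi^2$ and $|z_j|^2\le2$. Given the index, the weights and such a $z_j$, the variable $\chi$ is a centered Gaussian with variance at most $2(L^2+1)d/n\le1/(8K'\log m)$. So the expectation of $\one_{\mathcal R}\,m^{K'\zeta_j^2}$, taken over the factors as well, is at most $2\sqrt m$. By Markov's inequality and a union bound over $j$, (R1) and (R2) hold with probability at least $1-C/m$. This applies both to the chosen variables and to the full set.

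The proof of Thm.~\ref{thm:dict} now yields vectors $\hat z_j$ that satisfy (\ref{eq:final}). Thresholding $|\ip{\hat z_j}{y_i}|$ at $1/2$ therefore gives the exact parent set of every variable with regular $y_i$, whether or not it was chosen. This costs $O(mnp)$. By (R2) for the full set, with probability at least $1-1/m$ the fraction of irregular variables is at most $m^{-cK'}\le m^{-K}$.

It remains to check the sizes. Let $t_*=\log m/\log K+\one\{V\text{ is infinite}\}\log d$. Since $K\le m$, we have $1\le t_*$ and $t\le Ct_*$. Also $n/t_*\le CKd\log K$. Hence $mnd^t$ and $\binom{n+Ct}{Ct}$ are both at most $(Kd)^{Ct_*}$, which has the form of $N$.
\end{proof}

\subsection{Proof of corollary \ref{cor:dict}}
\label{app:cor}
\begin{proof}
Take $K=n^\alpha$. Then (R1) holds and $n\ge\max(d,K\log m)$. Given $S$, the error $\zeta_j=\sum_{k\in S\setminus\{j\}}\lambda_k\ip{z_j}{z_k}$ is sub-Gaussian with variance proxy at most $L^2n^{-2\alpha}/\log m$. This gives (R2) for large $n$. We have $t=O(\log m/(\alpha\log n))$, so $d^t$ and $\binom{n+Ct}{Ct}$ are $m^{O(1/\alpha)}$.

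Apply Thm.~\ref{thm:dict} with $\kappa$ less than half the smallest spacing of $V\cup\{0\}$. For large $n$ we have $m^{-cK}<1/p$, so rounding recovers the whole coefficient matrix $\Lambda=(\lambda_{ij})$, up to permutation and signs of its columns. The diagonal entries of $\Lambda^\top\Lambda/p$ are at least $\gamma$. By Hoeffding's inequality, with probability at least $1-1/m$ all other entries are at most $\gamma/(2m)$ in absolute value. Then $\Lambda$ has full column rank, and the $z_j$ are found by solving the linear system (\ref{eq:dict}).
\end{proof}

\section{A lower bound on the number of samples}
\label{app:lower}
\begin{proof}[Proof of Prop.~\ref{prop:lower}]
Draw the $S_i$ independently and uniformly among the sets of size $d$. A given factor lies in $S_i$ with probability $d/m$. For large $m$, a given set of four factors meets $S_i$ exactly once with probability at least $d/m$. Since $d\ge2$ and $p\ge m^2$, Chernoff's bound shows that the graph is admissible with probability at least $2/3$. The estimator thus succeeds with probability at least $1/2$.

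Any fixed guess agrees with half of the parent sets, up to relabeling, with probability at most $\pi=m!\,2^p\binom md^{-p/2}$. Because $d\le\sqrt m$, we have $\log(1/\pi)\ge\frac18pd\log m$ for large $m$. Each of the $np$ observed numbers has variance at most $(L^2+1)d$ and contains independent Gaussian noise of variance $d$. The factors are independent of the graph. So the mutual information $I$ between the graph and all observations, including the factors, is at most $\frac{np}2\log(1+L^2)$. Fano's inequality gives $\frac12\le(I+\log2)/\log(1/\pi)$, and hence $n\ge cd\log m$.
\end{proof}

\end{document}
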